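# POLYNOMIAL SMOOTHED BOUNDS FOR THE OPTIMAL VALUE FUNCTION IN INDEFINITE QUADRATIC PROGRAMMING WITH NOISE IN ALL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider quadratic programs with $n$ variables, $m$ linear inequality constraints and coefficients in $[-1,1]$. Add independent Gaussian noise of standard deviation $\sigma\le1$ to all coefficients, keeping the Hessian symmetric. We prove that along any fixed segment of such data the expected number of breakpoints of the optimal value function is polynomial in $m+n$ and $1/\sigma$. A $1$-Lipschitz family with parameter in $[0,1]^k$ has $((m+n)/\sigma)^{O(k)}$ optimal bases in expectation. The probability that the optimal basis changes within distance $\varepsilon$ of the perturbed data is at most $((m+n)/\sigma)^{O(1)}\varepsilon$. The results concern global solutions. They assume neither convexity, nor a constraint qualification, nor boundedness of the feasible set.

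*Mathematics Subject Classification.* 90C31, 90C20, 90C26, 68Q87.

*Key words and phrases.* Indefinite quadratic programming, optimal value function, optimal basis, critical region, smoothed analysis.

## 1. Introduction

Frank and Wolfe [9] showed that a quadratic function which is bounded below on a nonempty polyhedron attains its infimum. How this infimum depends on the data is a central question of parametric quadratic programming (QP); see [3], [11]. We consider the problem

$$\min\ f(x,c,D):=c^Tx+\tfrac12x^TDx\quad\text{subject to}\quad Ax\ge b, \tag{1}$$

where $m,n\ge1$ and

$$\omega=(D,A,c,b)\in\Omega:=\mathbb R_S^{n\times n}\times\mathbb R^{m\times n}\times\mathbb R^n\times\mathbb R^m .$$

The symmetric matrix $D$ may be indefinite. We write $Sol(\omega)$ for the set of global solutions and $\varphi(\omega)\in\mathbb R\cup\{\pm\infty\}$ for the optimal value. The system $Ax\ge b$ is *regular* if $Ax>b$ is solvable.

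Assuming regularity, $Sol(D,A,0,0)=\{0\}$ and a further condition (G), Tam [20] proved that

$$\varphi'(\omega;\omega^0)=\inf_{x\in Sol(\omega)}\ \max_{\lambda}\Big((c^0)^Tx+\tfrac12x^TD^0x+(b^0-A^0x)^T\lambda\Big), \tag{2}$$

where $\lambda$ runs over the Lagrange multipliers of $x$. This describes $\varphi(\omega+t\omega^0)$ as $t\downarrow0$. To use it for actual changes of the data, one needs to know how far $t$ can move before the structure of the solution changes, and how often this happens along a segment.

In the worst case the answers are discouraging. Already for linear programs a segment can contain exponentially many breakpoints [15], and optimizing the value along a segment on which $A$ varies is NP-hard [6]. Genericity theorems such as [19] show that degeneracy is exceptional, but give no quantitative bounds. We show that both questions have polynomial answers after a small random perturbation of the data.

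Let $x\in Sol(\omega)$. A set $B$ of constraints active at $x$ is an *optimal basis* at $x$ if the rows $A_i$, $i\in B$, form a basis of the span of all active rows, and some Lagrange multiplier $\lambda$ of $x$ vanishes outside $B$. By Carathéodory's theorem every solution has an optimal basis. We then have

$$K_B\binom{x}{-\lambda_B}=q_B,\qquad\text{where}\quad K_B=K_B(\omega):=\begin{pmatrix}D&A_B^T\\A_B&0\end{pmatrix},\quad q_B:=\binom{-c}{b_B}. \tag{3}$$

If $K_B$ is nonsingular, then $\varphi(\omega)$ equals $\varphi_B(\omega):=-\frac12q_B^TK_B^{-1}q_B$.

We call $\omega$ *stable* if one of the following holds on some neighborhood of $\omega$:

- $\varphi\equiv+\infty$;
- $\varphi\equiv-\infty$;
- there is exactly one optimal basis $B$, the same throughout, and $K_B$ is nonsingular.

In the third case the solution is unique and $\varphi=\varphi_B$ is rational near $\omega$. Its derivative is the bracket in (2), evaluated at the solution of (3). Let $\Sigma$ be the closed set of unstable data. A *breakpoint* of a segment is a point where it meets $\Sigma$.

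Put $N=m+n$. Call $\bar\omega\in\Omega$ *normalized* if all its entries lie in $[-1,1]$. Let $W$ be the random element of $\Omega$ whose free entries (those of $A,c,b$ and the upper triangle of $D$) are independent standard Gaussian variables, and let $0<\sigma\le1$. We prove the following, with an absolute constant $C$.

- A segment of normalized data, translated by $\sigma W$, has at most $(N/\sigma)^C$ breakpoints in expectation (Theorem 4.3).
- If $\bar\omega$ is normalized, then $\bar\omega+\sigma W$ lies within $\varepsilon$ of $\Sigma$ with probability at most $(N/\sigma)^C\varepsilon$ (Theorem 4.3).
- A family of normalized data that is $1$-Lipschitz in $\theta\in[0,1]^k$, translated by $\sigma W$, has at most $(N/\sigma)^{Ck}$ optimal bases in expectation (Theorem 4.2).

Consequently, with high probability, the exact global solution of a solvable perturbed problem can be recovered from any feasible point that is optimal to inverse polynomial accuracy (Corollary 4.1). The exponent $C$ is large, and we have not tried to reduce it. The proof uses the noise in all four of $D,A,c,b$.

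The model is that of the smoothed analysis of Spielman and Teng [18]. Their shadow bound, improved in [8], [2], counts the breakpoints of a linear program whose cost vector moves along a line. Li and Singer [12] treated the Lasso path, which comes from a convex QP. For binary problems, Beier and Vöcking [5] proved stability of the optimum, and [17], [14] bounded the number of Pareto optima for a fixed number of objectives. We know of no earlier polynomial bound for general indefinite QP.

The arguments for convex problems use the fact that the Karush–Kuhn–Tucker conditions certify optimality. In (1) they do not, and even relaxing an inactive constraint can destroy global optimality. Our main tool is an inequality that bounds the worst-case count of optimal bases by a polynomial plus half of a slightly larger count. It rests on the following observation. A $j\times j$ block of $A$ or $D$ contains about $j^2$ random entries, but it affects the list of optimal bases through only $2j$ numbers.

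Several other ingredients are borrowed. Log-Lipschitz densities and the modified Gaussian law of Lemma 2.4 come from [8]. Estimates of slacks and multipliers by shifting the data appear, for linear programs, in [10], [1], [2]. Identifying a solution while leaving part of the noise unexposed is the method of [17], [14]. Lemma 2.5 is a continuous relative of the isolation lemma of [5], and its proof uses Minty's parametrization [13].

We use the following notation. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, $|\cdot|_\infty$ the maximum norm, and $\#$ cardinality. A subscript set selects rows, and a pair of subscript sets selects a block. For $0\le d\le n$, $\Omega_d$ is the data space with $d$ variables and $m$ constraints. On it we use the norm

$$\|\omega\|:=\text{the largest }\ell_1\text{-norm of a row of }\begin{pmatrix}D&c\\A&b\end{pmatrix}.$$

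Thus $|D|\le\|\omega\|$ and $|A|\le\sqrt m\|\omega\|$. If $|x|_\infty\le1$, then the entries of $Dx+c$ and $Ax-b$ are at most $\|\omega\|$ in modulus, and $|f(x,c,D)|\le n\|\omega\|$. The Euclidean norm $|\omega|$ of the vector of free entries differs from $\|\omega\|$ by a factor of at most $\sqrt N$, and "dist" refers to $|\cdot|$. For a random variable $X$ and an integer $p\ge1$, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. All counting functions below have semialgebraic level sets and are therefore measurable.

Section 2 contains lemmas, and Section 3 the basic estimate. In Section 4 we prove the main theorems and compare them with earlier results.

## 2. Lemmas

**Lemma 2.1.** *Every $j$-dimensional subspace of $\mathbb R^k$ is the range of a $k\times j$ matrix $Z$ with entries in $[-1,1]$ such that $Z_J$ is the identity matrix for some set $J$ of $j$ rows. In particular, $|Z|\le k$.*

*Proof.* Take a basis matrix $Z'$, choose $J$ maximizing $|\det Z'_J|$, and put $Z=Z'(Z'_J)^{-1}$. Cramer's rule bounds the entries. □

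Let $J\subset\{1,\dots,d\}$ have complement $\bar J$, and let $\xi\in\mathbb R^J$. Freezing $x_J=\xi$ in (1) gives, up to a constant in the objective, the problem with data

$$\pi_\xi\omega:=\big(D_{\bar J\bar J},\ A_{\cdot\bar J},\ c_{\bar J}+D_{\bar JJ}\xi,\ b-A_{\cdot J}\xi\big)\in\Omega_{d-\#J}.$$

The map $\pi_\xi$ is linear, and padding with zeros is an isometric right inverse of it. For $|\xi|_\infty\le1$,

$$\|\pi_\xi\omega\|\le\|\omega\|,\qquad\|\pi_\xi\omega-\pi_{\xi'}\omega\|\le\|\omega\|\,|\xi-\xi'|_\infty. \tag{4}$$

**Lemma 2.2.** *Let $B$ be an optimal basis at $x\in Sol(\omega)$, where $\omega\in\Omega_d$.*

(a) *If $\xi=x_J$, then $x_{\bar J}\in Sol(\pi_\xi\omega)$, and there is an optimal basis $B'\subset B$ at $x_{\bar J}$ with $\#(B\setminus B')\le\#J$.*

(b) *Let $\kappa>0$ and $B^+\subset B$. If $K_B$ has at most $k$ eigenvalues in $[-\kappa,\kappa]$, then $D+\kappa^{-1}A_{B^+}^TA_{B^+}$ has at most $k+\#(B\setminus B^+)$ eigenvalues $\le\kappa$.*

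*Proof.* (a) Clearly $x_{\bar J}$ solves the frozen problem, with the same active set and the same multiplier. The shortened rows indexed by $B$ span all shortened active rows and have rank at least $\#B-\#J$. By Carathéodory's theorem, some multiplier is supported on an independent subset of them. Extend this subset to a basis inside $B$.

(b) If $A_Bz=0$, then all active rows vanish on $z$. Hence $x\pm tz$ is feasible for small $t$, and $z^TDz\ge0$. So the quadratic form of $K_B$ is nonnegative on the $d$-dimensional space $\ker A_B\times\mathbb R^B$, and $K_B$ has at least $d-k$ eigenvalues greater than $\kappa$. For nonzero $(z,y)$ in the span of the corresponding eigenvectors,

$$0<z^TDz+2y^TA_Bz-\kappa|z|^2-\kappa|y|^2\le z^TDz+\kappa^{-1}|A_Bz|^2-\kappa|z|^2 .$$

In particular $z\neq0$. Thus the last form is positive definite on a subspace of dimension at least $d-k$. Intersect this subspace with $\ker A_{B\setminus B^+}$. □

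A random element of $\Omega_d$ is called *$L$-smooth* if it has a positive density $\gamma$ with $|\log\gamma(\omega)-\log\gamma(\omega')|\le L\|\omega-\omega'\|$.

**Lemma 2.3.** *Let $\omega$ be $L$-smooth.*

(a) *If $\zeta$ is independent of $\omega$ and $\|\zeta\|\le1/L$, then $\|F(\omega)\|_p\le e\|F(\omega+\zeta)\|_p$ for every measurable $F\ge0$.*

(b) *If a linear map $\pi:\Omega_d\to\Omega_{d'}$ has a linear right inverse $\iota$ of norm at most $\ell$, then every translate of $\pi\omega$ is $\ell L$-smooth.*

(c) *Let $\mathcal L(\omega)$ be a finite set. Suppose that, given $\omega$, each of its members is selected with probability at most $\eta$. Then the number $X$ of selected members satisfies $\|X\|_p\le\eta^{1/p}\|\#\mathcal L(\omega)\|_p$.*

*Proof.* Part (a) follows from $\gamma(\omega)\le e\gamma(\omega-\zeta)$. In (b), the density of $\pi\omega$ at $\omega_1$ is proportional to $\int_{\ker\pi}\gamma(\iota\omega_1+\zeta)\,d\zeta$. Part (c) is Minkowski's inequality, applied conditionally on $\omega$. □

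**Lemma 2.4.** *Let $T=8N^2$. There is a random element $\widetilde W$ of $\Omega$ whose log-density is $T$-Lipschitz with respect to $|\cdot|$, whose density is everywhere at least half that of $W$, and which satisfies $\mathbb P(|\widetilde W|>T)\le e^{-T^2/4}$.*

*Proof.* Let $\nu=\dim\Omega\le N^2$. Put $\psi(t)=t^2/2$ for $t\le T$ and $\psi(t)=Tt-T^2/2$ for $t\geq T$. Take the density proportional to $e^{-\psi(|w|)}\ge e^{-|w|^2/2}$. We have

$$\int_{|w|>T}e^{-\psi(|w|)}dw\le e^{-T^2/4}\int e^{-T|w|/4}dw\le e^{-T^2/4}(8\nu/T)^\nu\le e^{-T^2/4}.$$

So the normalizing constant lies between $(2\pi)^{\nu/2}$ and twice that number. All assertions follow. □

Let $\operatorname{pack}(X,u)$ be the largest number of points of $X$ with mutual distances greater than $u$. The set $X$ is covered by that many closed balls of radius $u$ centered in $X$. An *$\alpha$-minimizer* of a function is a point where the function exceeds its minimum by at most $\alpha$.

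**Lemma 2.5.** *Let $\Psi$ be continuous on $[-1,1]^d$, and let $g$ be uniform on $[-h,h]^d$, where $0<h\le1$. Let $S(g)$ be the set of $\alpha$-minimizers of $\Psi(x)+g^Tx$ on $[-1,1]^d$. Then*

$$\|\operatorname{pack}(S(g),u)\|_p\le\Big(1+\frac{2\sqrt d}{u}\Big(\frac{2\sqrt\alpha}{h}\Big)^{1/p}\Big)^d .$$

*Proof.* Let $X(g)$ be the convex hull of $S(g)$. Let $v_J(g)$ be the volume of its projection to $\mathbb R^J$, with $v_\emptyset=1$. Adding two optimality inequalities gives

$$(g-g')^T(x-x')\le2\alpha \tag{5}$$

for $x\in S(g)$ and $x'\in S(g')$, and hence for $x\in X(g)$ and $x'\in X(g')$.

Fix $J$ with $\#J=k$, and fix the coordinates of $g$ outside $J$. Consider the set of all pairs $(g_J,x_J)$ with $x\in X(g)$. The difference $x_J-g_J$ lies in $[-2,2]^k$. By (5), two pairs with the same difference satisfy $|g_J-g'_J|^2\le2\alpha$. So this set has volume at most $(4\sqrt{2\alpha})^k$, whence $\mathbb Ev_J\le(4\sqrt\alpha/h)^k$. Since $v_J\le2^k$, we obtain

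$$\|v_J\|_p\le2^k(2\sqrt\alpha/h)^{k/p}.$$

Put $u'=u/\sqrt d$. Adding a segment to a convex body increases its volume by the length of the segment times the volume of the projection along it. Doing this in each coordinate direction gives

$$\operatorname{pack}(S(g),u)\le u'^{-d}\operatorname{vol}\big(X(g)+[0,u']^d\big)=\sum_Ju'^{-\#J}v_J(g).$$

Now apply Minkowski's inequality and the binomial theorem. □

## 3. The basic estimate

Fix an integer $p\ge1$ and a number $L\ge1$. Put

$$a=8640p^3,\qquad j=p(2a+9),\qquad P=\max\{N,L,100j\},$$

and introduce the scales

$$h=P^{-3},\quad\kappa_0=P^{-8p},\quad\kappa=\kappa_0^3,\quad u_0=\kappa^5,\quad\rho=u_0^{3p},\quad\tau=\rho^2,\quad\delta=\tau^{12p}=P^{-a}.$$

Note that $j$ depends only on $p$. In this section $O(1)$ denotes a number depending only on $p$.

Let $1\le s\le2$ and $\omega\in\Omega_d$. A *witness of level $s$* for $B$ at $\omega$ is a triple $(\omega',x,\lambda)$ such that

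$$\|\omega'\|\le s,\qquad\|\omega'-\omega\|\le s\delta,\qquad x\in Sol(\omega'),\qquad|x|_\infty\le1,$$

and $B$ is an optimal basis of $\omega'$ at $x$, with multiplier $\lambda$ supported in $B$. A witness can exist only if $\|\omega\|\le3$. Let $\mathcal B_s(\omega)$ be the family of all $B$ that have such a witness, and put

$$M(s):=\sup\big\{\|\#\mathcal B_s(\omega)\|_p:\ 0\le d\le n,\ \omega\text{ is an }L\text{-smooth element of }\Omega_d\big\}\le2^m .$$

**Theorem 3.1.** $M(1)\le P^{O(1)}$.

We divide the witnesses into three types.

- *Type I:* $K_B(\omega')$ has at least $2j$ eigenvalues in $[-\kappa,\kappa]$.
- *Type II:* the witness is not of type I, and $\lambda_i\le\kappa$ for at least $4j$ indices $i\in B$.
- *Type III:* all other witnesses.

In the next four lemmas $\omega$ is $L$-smooth in $\Omega_d$, $1\le s\le2-1/m$, and $s'=s+1/m$. We assume $d\ge1$, since for $d=0$ the only possible basis is empty. Let $F_{\rm I}(\omega)$, $F_{\rm II}(\omega)$, $F_{\rm III}(\omega)$ count the sets $B$ that have a witness of level $s$ and of the indicated type.

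**Lemma 3.1.** $\|F_{\rm I}(\omega)\|_p\le\frac14M(s')$.

*Proof.* 1) Let $R$ and $J$ be sets of $j$ rows and $j$ columns of a matrix $X$. Call $X$ *$(\ell,\alpha)$-flat at $(R,J)$* if there are matrices $Y,Z$ with $j$ columns such that

$$Y_R=Z_J=I,\qquad|Y|,|Z|\le\ell,\qquad|Y^TX|,|XZ|\le\alpha .$$

Suppose that $X$ and $X'$ are both flat in this sense, with matrices $Y,Z$ and $Y',Z'$, and that they agree outside the block $R\times J$. Then

$$|X_{RJ}-X'_{RJ}|=|Y^T(X-X')Z'|\le2\ell\alpha. \tag{6}$$

2) Let $B$ have a witness of type I at $\omega=(D,A,c,b)$. We claim that one of the following holds:

(a) $A_B$ is $(P,P\kappa_0)$-flat at some $(R,J)$;

(b) $K_B(\omega)$ is $(8P/\kappa_0,\,16P\kappa_0^2)$-flat at $(J,J)$ for some $J\subset\{1,\dots,d\}$.

Recall that $\#B\le d$. If at least $j$ of the $\#B$ singular values of $A_B$ are $\le\kappa_0$, apply Lemma 2.1 to the spans of $j$ corresponding left and right singular vectors. This gives (a).

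Suppose that fewer than $j$ of them are $\le\kappa_0$. Since $|K_B(\omega)-K_B(\omega')|\le2P\delta\le\kappa$, we have $|K_B(\omega)w|\le2\kappa|w|$ on a subspace of dimension $2j$. It contains a $j$-dimensional subspace $V$ whose elements $w=(z,y)$ have $y$ orthogonal to the left singular vectors belonging to the small singular values. On $V$,

$$\kappa_0|y|\le|A_B^Ty|\le2\kappa|w|+3|z|,$$

and therefore $|w|\le8|z|/\kappa_0$. Apply Lemma 2.1 to the image of $V$ under the injective map $w\mapsto z$, and lift the columns back to $V$. This gives (b) with $Y=Z$.

In both cases $2\ell\alpha\le P^3\kappa_0$.

3) Fix the case and the index sets. There are at most $2P^{2j}$ choices. Let $F(\omega)$ count the members of $\mathcal B_s(\omega)$ that have the corresponding flatness property at $\omega$.

Let $E$ be an independent perturbation of the block $A_{RJ}$ in case (a), and of the symmetric block $D_{JJ}$ in case (b). Its free entries, of which there are at least $j^2/2$, are independent and uniform on $[-h,h]$. By (6), for fixed $\omega$ and $B$ the flatness property holds at $\omega+E$ with probability at most

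$$(P^3\kappa_0/h)^{j^2/2}\le P^{-j^2}.$$

Let $\mathcal L(\omega)$ be the union of the families $\mathcal B_s(\omega+E)$ over all possible values of $E$. Lemma 2.3(a),(c) gives

$$\|F(\omega)\|_p\le eP^{-j^2/p}\,\|\#\mathcal L(\omega)\|_p. \tag{7}$$

4) Let $B\in\mathcal L(\omega)$ have the witness $(\omega',x,\lambda)$ at $\omega+E$. Then $\|\omega\|\le3$. Put $\xi=x_J$. In case (a), $\pi_\xi E$ is merely a shift $\beta=-E\xi\in[-1,1]^R$ of $b_R$. In case (b), $\pi_\xi E=0$, and we put $\beta=0$.

Round each coordinate of $\xi$ and $\beta$, with error at most $\delta/(4m)$, to a fixed subset of $[-1,1]$ having at most $P^2/\delta$ points. Call the results $\tilde\xi$ and $\tilde\beta$. By (4),

$$\|\pi_\xi\omega'\|\le s,\qquad\|\pi_\xi\omega'-(\pi_{\tilde\xi}\omega+\tilde\beta)\|\le s\delta+\frac{3\delta}{4m}+\frac{\delta}{4m}=s'\delta .$$

By Lemma 2.2(a), $B$ arises from a member of $\mathcal B_{s'}(\pi_{\tilde\xi}\omega+\tilde\beta)$ by adding at most $j$ indices. For fixed $\tilde\xi$ and $\tilde\beta$, the element $\pi_{\tilde\xi}\omega+\tilde\beta$ is $L$-smooth by Lemma 2.3(b). Hence

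$$\|\#\mathcal L(\omega)\|_p\le P^j(P^2/\delta)^{2j}M(s').$$

Inserting this in (7) and summing over all choices, we get

$$\|F_{\rm I}(\omega)\|_p\le2eP^{7j+2aj-j^2/p}M(s')=2eP^{-2j}M(s')\le\tfrac14M(s').\qquad\square$$

**Lemma 3.2.** $\|F_{\rm II}(\omega)\|_p\le\frac14M(s')$.

*Proof.* 1) For a witness of type II, choose $Q\subset B$ with $\#Q=4j$ and $\lambda_i\le\kappa$ on $Q$. Put $\lambda_0=1$, and let $i_0\in B\cup\{0\}$ maximize $\lambda_i$. Then $\lambda_{i_0}\ge1$, so $i_0\notin Q$. Fix one of the at most $P^{4j+1}$ pairs $(Q,i_0)$, and let $F(\omega)$ count the sets $B$ having a witness of type II with this pair.

For $\mu\in[0,h]^Q$ define a linear map $T_\mu$ of $\Omega_d$ as follows. If $i_0=0$, it replaces $c$ by $c+A_Q^T\mu$. Otherwise it replaces $(A_{i_0},b_{i_0})$ by $(A_{i_0},b_{i_0})-\sum_{i\in Q}\mu_i(A_i,b_i)$. This map has determinant $1$, and $\|T_\mu\zeta-\zeta\|\le4jh\|\zeta\|$ for all $\zeta$.

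Apply $T_\mu$ to the data $\omega'$ of such a witness. In the first case the objective increases, up to a constant, by a function that is nonnegative on the feasible set and zero at $x$. In the second case the feasible set shrinks and still contains $x$. In both cases $x$ remains a global solution and $B$ an optimal basis, with multiplier $\lambda^*=\lambda+\lambda_{i_0}\mu$, where $\mu$ is padded with zeros. Since $s(1+4jh)\le s'$, the triple $(T_\mu\omega',x,\lambda^*)$ is a witness of level $s'$ at $T_\mu\omega$.

2) Let $\mu$ be uniform on $[0,h]^Q$ and independent of $\omega$. Where $F(\omega)\ne0$ we have $\|T_\mu\omega-\omega\|\le12jh\le1/L$, so $\gamma(\omega)\le e\gamma(T_\mu\omega)$. A change of variables gives

$$\|F(\omega)\|_p\le e\|F(T_\mu^{-1}\omega)\|_p. \tag{8}$$

By step 1, every $B$ counted by $F(T_\mu^{-1}\omega)$ belongs to $\mathcal B_{s'}(\omega)$.

3) Fix $\omega$ and $B$. Suppose that $B$ is counted by $F(T_\mu^{-1}\omega)$, with witness $(\omega',x,\lambda)$. Put $\omega^*=T_\mu\omega'$, so that $\|\omega^*-\omega\|\le2\delta$. We have $K_B(\omega^*)=SK_B(\omega')S^T$ for a matrix $S$ with $|S^{-1}|\le1+4jh\le\sqrt2$. As the witness is not of type I, $K_B(\omega)$ has fewer than $2j$ singular values $\le\kappa/4$.

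Put $\widehat K(\omega)=(K_B(\omega)\mid-q_B(\omega))$. Let $V$ be spanned by the eigenvectors of $\widehat K(\omega)^T\widehat K(\omega)$ with eigenvalues less than $\kappa^2/16$. Then $\dim V\le2j$, and $V$ depends only on $\omega$ and $B$.

The vector $w=(x,-\lambda_B^*,1)/\lambda_{i_0}$ satisfies $\widehat K(\omega^*)w=0$ and $|w|\le P$. Hence $|\widehat K(\omega)w|\le2P^2\delta$, and $w$ lies within $8P^2\delta/\kappa\le\kappa$ of $V$. For $i\in Q$ we have $|\lambda_i^*/\lambda_{i_0}-\mu_i|\le\kappa$. Thus $\mu$ lies within $2\kappa$, in the maximum norm, of a fixed subspace of $\mathbb R^Q$ of dimension at most $2j$.

By Lemma 2.1, once at most $2j$ suitable coordinates of $\mu$ are given, each remaining coordinate is confined to an interval of length $4\kappa(2j+1)\le P\kappa$. So $B$ is counted with probability at most $(P\kappa/h)^{2j}\le P^{-40pj}$. By (8) and Lemma 2.3(c),

$$\|F_{\rm II}(\omega)\|_p\le eP^{4j+1-40j}M(s')\le\tfrac14M(s').\qquad\square$$

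For $Q\subset\{1,\dots,m\}$ and $\beta\in\mathbb R^Q$, let $\omega+\beta$ denote the data with $\beta$ added to $b_Q$. Let $X_Q(\omega)$ be the set of points $x$ that occur in a witness of type III, for some $B$ disjoint from $Q$, at some $\omega+\beta$ with $\beta\in[-\rho,\rho]^Q$.

**Lemma 3.3.** $\|\operatorname{pack}(X_Q(\omega),\tau)\|_p\le P^{O(1)}$, *uniformly in $Q$.*

*Proof.* If $X_Q(\omega)\ne\emptyset$, then $\|\omega\|\le3$. The data $\omega'$ of each witness are within $2\rho$ of $\omega$, and within $2\delta$ if the entries $b_Q$ are ignored.

1) Let $\Psi_\omega$ be one of the following functions on $[-1,1]^d$, where $v$ is a fixed number:

$$\max\Big\{f(y,c,D)-v,\ \max_i(b_i-A_iy)\Big\},\qquad\max_{i\notin Q}(b_i-A_iy). \tag{9}$$

Adding $g$ to $c$ and subtracting $g^T$ from every row of $A$ adds $g^Ty$ to $\Psi_\omega(y)$. For $g\in[-h,h]^d$, this change of the data has norm at most $1/L$. Lemmas 2.3(a) and 2.5 therefore show that, for $0<u\le\kappa$, the set $S$ of $P^2u^{3p}$-minimizers of $\Psi_\omega$ satisfies

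$$\|\operatorname{pack}(S,u)\|_p\le e\big(1+4P^{9/2}u^{1/2}\big)^d\le e^2. \tag{10}$$

2) Consider a witness $(\omega',x,\lambda)$. For the data $\omega'$ and the number $v=\varphi(\omega')\in[-2n,2n]$, the first function in (9) is nonnegative and vanishes at $x$. Replace $\omega'$ by $\omega$, and round $v$ to $\rho\mathbb Z\cap[-2n,2n]$. This changes the function by at most $3n\rho$. So $x$ is a $P^2\rho$-minimizer of the new function.

Apply (10) with $u=u_0$ to each of the at most $P^2/\rho$ values of $v$. It follows that $X_Q(\omega)$ is covered by sets of diameter at most $2u_0$ whose number has $\|\cdot\|_p$-norm at most $P^{O(1)}$.

3) Write $X_Q(\omega)=X'\cup X''$, where points of $X'$ have a witness with $\sum_i\lambda_i\le\delta^{-1/2}$, and points of $X''$ have one with $\sum_i\lambda_i>\delta^{-1/2}$. (If $Q$ contains all indices, $X''$ is empty.) For $x\in X''$ and $y\in[-1,1]^d$,

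$$\sum_{i\in B}\lambda_i(b'_i-A'_iy)=(D'x+c')^T(x-y)\ge-4n .$$

So the second function in (9) is at least $-4n\sqrt\delta-2\delta$ on the cube, while at $x$ it is at most $2\delta$. Hence $x$ is a $P^2\tau^{3p}$-minimizer of it. By (10), $\|\operatorname{pack}(X'',\tau)\|_p\le e^2$.

4) Let $x,y\in X'$ and $z=y-x$. Let $(\omega',x,\lambda)$ be the witness of $x$, with basis $B$, and put $B^+=\{i\in B:\lambda_i>\kappa\}$. Since $y$ is feasible for its own data and $B\cap Q=\emptyset$, we have $A'_iz\ge-4\delta$ for $i\in B$. Therefore

$$(D'x+c')^Tz=\sum_{i\in B}\lambda_iA'_iz\ge\kappa\sum_{i\in B^+}\big(|A'_iz|-4\delta\big)-4\sqrt\delta .$$

It follows that $(Dx+c)^Tz\ge\kappa|A'_{B^+}z|-5\sqrt\delta$. Exchanging the roles of $x$ and $y$ gives $-(Dy+c)^Tz\ge-5\sqrt\delta$. Adding, we obtain

$$z^TDz+\kappa|A'_{B^+}z|\le10\sqrt\delta\le\tau^4. \tag{11}$$

5) Let $X\subset X'$ be nonempty with diameter at most $u$, where $\tau\le u\le2u_0$. We show that $X$ splits into at most $\tau^{-12j}$ sets of diameter at most $u^{3/2}$.

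Fix $x_0\in X$, and let $A_*$ be the matrix $A'_{B^+}$ of its witness. By Lemma 2.2(b) and $|D-D'|\le\kappa/2$, the matrix $H=D+\kappa^{-1}A_*^TA_*$ has at most $6j$ eigenvalues $\le\kappa/2$. Let $\Pi$ be the orthogonal projector onto the span of their eigenvectors. Since $H\succeq-3I$, we have $H\succeq\frac\kappa2I-4\Pi$.

By (11), $|A_*(y-x_0)|\le4u^2/\kappa$ for all $y\in X$. Thus any difference $z$ of two points of $X$ satisfies $|A_*z|\le8u^2/\kappa$. It also satisfies $z^TDz\le u^4$, again by (11). Consequently,

$$\tfrac\kappa2|z|^2\le4|\Pi z|^2+u^4+64u^4/\kappa^3 .$$

If $|\Pi z|\le u^2$, this gives $|z|^2\le138u^4/\kappa^4\le u^3$. The set $\Pi X$ has diameter at most $u$ and lies in a space of dimension at most $6j$. So it splits into at most $u^{-12j}\le\tau^{-12j}$ sets of diameter at most $u^2$. Their preimages in $X$ are the required sets.

6) Intersect the cover of step 2 with $X'$, and apply step 5 repeatedly. After at most $\lceil\log_{3/2}(12p)\rceil$ rounds all diameters are at most $\tau$, and the number of sets has grown by a factor of at most $P^{O(1)}$. Together with step 3, this proves the lemma. □

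**Lemma 3.4.** $\|F_{\rm III}(\omega)\|_p\le P^{O(1)}$.

*Proof.* Take a witness of type III for $B$ at $\omega$, with slacks $r_i=A'_ix-b'_i\ge0$. One of the $m+1$ numbers $t\in\{4\tau,12\tau,\dots,(8m+4)\tau\}$ satisfies $|r_i-t|\ge4\tau$ for all $i$. Put $Q=\{i\notin B:r_i<t\}$. If $|\tilde x|_\infty\le1$ and $|\tilde x-x|\le\tau$, then $|A_i\tilde x-b_i-r_i|\le3\tau$ for all $i$. Hence

$$B=\{i\notin Q:A_i\tilde x-b_i<t\},\qquad|A_i\tilde x-b_i|\le P^2\tau\quad(i\in Q). \tag{12}$$

Fix $(Q,t)$, and let $F(\omega)$ count the sets $B$ having a witness of type III with this pair. Let $\beta$ be uniform on $[-\rho,\rho]^Q$ and independent of $\omega$. Given $\omega$, choose a $\tau$-net in $X_Q(\omega)$ with $\operatorname{pack}(X_Q(\omega),\tau)$ points. This net does not depend on $\beta$.

By (12), every $B$ counted by $F(\omega+\beta)$ is determined by a net point $\tilde x$ such that $|A_i\tilde x-b_i-\beta_i|\le P^2\tau$ for all $i\in Q$. A given net point has this property with probability at most $(P^2\tau/\rho)^{\#Q}\le P^{-p\#Q}$. Lemmas 2.3(a),(c) and 3.3 give

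$$\|F(\omega)\|_p\le P^{-\#Q}P^{O(1)}.$$

It remains to sum over $t$ and $Q$, using $\sum_QP^{-\#Q}=(1+1/P)^m\le e$. □

*Proof of Theorem 3.1.* By Lemmas 3.1, 3.2 and 3.4,

$$M(s)\le\tfrac12M(s+1/m)+P^{O(1)}\qquad(1\le s\le2-1/m).$$

Applying this $m$ times gives $M(1)\le2^{-m}M(2)+2P^{O(1)}$. Since $M(2)\le2^m$, the theorem follows. □

## 4. Pieces of the function $\varphi(\cdot)$

For $U\subset\Omega$, let $\mathcal B(U)$ be the family of all optimal bases of all problems in $U$. To control the transitions between finite and infinite values, we also consider the problems obtained from $(D,A,0,0)$, with $(D,A,c,b)\in U$, by freezing one variable at $1$ or $-1$. Let $\mathcal B_\infty(U)$ be the family of their optimal bases at solutions in $[-1,1]^{n-1}$. Put

$$\chi(U)=1+\#\mathcal B(U)+\#\mathcal B_\infty(U).$$

**Theorem 4.1.** *For every integer $p\ge1$ there is $C=C(p)$ with the following property. Let $\bar\omega$ be normalized, $0<\sigma\le1$ and $\omega=\bar\omega+\sigma W$. Put $U(\omega)=\{\omega':\|\omega'-\omega\|<(\sigma/N)^C\}$. Then*

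$$\|\chi(U(\omega))\|_p\le(N/\sigma)^C .$$

*The same holds with $W$ replaced by the element $\widetilde W$ of Lemma 2.4.*

*Proof.* Since $N/\sigma\ge2$, constant factors can be absorbed in the exponent. By Lemma 2.4 it is therefore enough to treat $\widetilde W$.

Multiplying all data by a positive number does not change the optimal bases. So we work with $\hat\omega=(\bar\omega+\sigma\widetilde W)/(10N^3)$, which is $L_0$-smooth for $L_0=80N^6/\sigma$. Use Section 3 with $L=nL_0$, and let $U$ be the ball of radius $\delta/2$ about $\hat\omega$. It suffices to show that $\|\chi(U)\|_p\le P^{O(1)}$.

Since $\chi\le2^{m+2}$, the event $|\widetilde W|>T$ contributes at most a constant depending on $p$. Outside this event $\|\hat\omega\|\le9/10$, so every $\omega'\in U$ satisfies $\|\omega'\|\le1$.

Let $B$ be an optimal basis at $x\in Sol(\omega')$, where $\omega'\in U$. If $|x|_\infty\le1$, then $B\in\mathcal B_1(\hat\omega)$. Otherwise put $\theta=1/|x|_\infty$. Then $\theta x$ solves $(D',A',\theta c',\theta b')$ with the same basis, and $\theta x_l=\epsilon\in\{1,-1\}$ for some $l$.

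Let $\pi_{l,\epsilon,\theta}$ be the linear map that multiplies $c,b$ by $\theta$ and then freezes the $l$-th variable at $\epsilon$. Round $\theta$ to $\tilde\theta\in\frac\delta2\mathbb Z\cap[0,1]$. Then

$$\|\pi_{l,\epsilon,\theta}\,\omega'\|\le1,\qquad\|\pi_{l,\epsilon,\theta}\,\omega'-\pi_{l,\epsilon,\tilde\theta}\,\hat\omega\|\le\delta .$$

By Lemma 2.2(a), $B$ arises by adding at most one index to a member of $\mathcal B_1(\pi_{l,\epsilon,\tilde\theta}\,\hat\omega)$. The families with $\tilde\theta=0$ also cover $\mathcal B_\infty(U)$.

Writing the $l$-th variable last, we see that $\pi_{l,\epsilon,\tilde\theta}$ has the right inverse

$$(D_1,A_1,c_1,b_1)\mapsto\left(\begin{pmatrix}D_1&\epsilon c_1\\\epsilon c_1^T&0\end{pmatrix},\ (A_1\mid-\epsilon b_1),\ 0,\ 0\right),$$

whose norm is at most $n$. By Lemma 2.3(b), $\pi_{l,\epsilon,\tilde\theta}\,\hat\omega$ is $L$-smooth. There are at most $2n(2/\delta+1)$ triples $(l,\epsilon,\tilde\theta)$, so Theorem 3.1 completes the proof. □

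The next theorem bounds the number of *critical regions* of a parametric problem, that is, of nonempty parameter sets on which a given basis is optimal.

**Theorem 4.2.** *For every integer $p\ge1$ there is $C=C(p)$ with the following property. Let $k\ge1$ and $0<\sigma\le1$. Let $\bar\omega(\theta)$, $\theta\in[0,1]^k$, be normalized data whose entries are $1$-Lipschitz in $\theta$ for the maximum norm. Then the number $X$ of sets that are an optimal basis of $\bar\omega(\theta)+\sigma W$ for some $\theta$ satisfies*

$$\|X\|_p\le(N/\sigma)^{Ck}.$$

*Proof.* Let $C'$ be the constant of Theorem 4.1. We have $\|\bar\omega(\theta)-\bar\omega(\theta')\|\le N|\theta-\theta'|_\infty$. So there is a fixed grid of at most $(N/\sigma)^{(C'+2)k}$ parameters $\theta$ for which the balls $U(\bar\omega(\theta)+\sigma W)$ cover the perturbed family. Apply Theorem 4.1 to each ball and use Minkowski's inequality. □

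We now pass from bases to the set $\Sigma$.

**Lemma 4.1.** *There is a finite family of nonzero polynomials on $\Omega$ with the following property. For every open $U\subset\Omega$, some product of its members vanishes on $\Sigma\cap U$ and has degree at most $25mn\,\chi(U)^2$.*

*Proof.* Take the product of the following polynomials:

(a) the leading minor of $A$ of order $\min\{m,n\}$;

(b) $\det(A\mid b)_{B\cup\{i\}}$, where $B\in\mathcal B(U)$, $\#B=n$ and $i\notin B$;

(c) $\det A_{B\cup\{i\}}$, where $B\in\mathcal B_\infty(U)$, $\#B=n-1$ and $i\notin B$;

(d) $\det K_B$, where $\#B\le n$, and $B$ lies in $\mathcal B(U)$ or arises by adding at most one index to a member of $\mathcal B_\infty(U)$;

(e) $(\varphi_B-\varphi_{B'})\det K_B\det K_{B'}$, for distinct $B,B'\in\mathcal B(U)$.

None of them is the zero polynomial. For (d), take $D=I$ and $A_B$ of full row rank. For (e), note that $\partial\varphi_B/\partial b_i$ is the number $\lambda_i$ determined by (3) when $i\in B$, so $\varphi_B$ depends on $b_i$ exactly when $i\in B$. There are at most $(2m+3)\chi(U)^2$ factors, each of degree at most $5n$.

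Let $\omega\in U$ be a point at which no factor vanishes. We show that $\omega$ is stable.

1) *If $Ax\ge b$ is solvable, then it is regular.* Suppose not. Then some slack $r_i(y)=A_iy-b_i$ vanishes on the whole feasible set. Also, the rows of $A$ are dependent, so $\operatorname{rank}A=n$ by (a). Hence the feasible set has a vertex $x$. Its active set $I$ has more than $n$ elements, for otherwise $A_Iz>0$ would be solvable and the system would be regular.

Replace the $i$-th constraint by $r_i(y)\ge\varepsilon\sum_{l\in I\setminus\{i\}}r_l(y)$. For small $\varepsilon>0$ the new data lie in $U$, and their feasible set is $\{x\}$. So $\mathcal B(U)$ contains some $B\subset I$ with $\#B=n$. Any index in $I\setminus B$ then gives a factor (b) that vanishes at $\omega$, a contradiction.

2) *If $Av\ge0$ has a nonzero solution, then $Av>0$ is solvable.* Suppose not. As in step 1, some row vanishes on the cone $\{v:Av\ge0\}$, and $\operatorname{rank}A=n$. So the cone has an extreme ray $\mathbb R_+v$ with $|v|_\infty=1$. Its active set $I$ satisfies $\operatorname{rank}A_I=n-1$ and $\#I\ge n$.

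The modification used in step 1 reduces the cone to this ray. Freezing a coordinate of $v$ of modulus $1$ then leaves a single feasible point. Thus $\mathcal B_\infty(U)$ contains some $B\subset I$ with $\#B=n-1$, and a factor (c) vanishes at $\omega$, a contradiction.

3) Suppose that $Ax\ge b$ has no solution. Then $Av>0$ has none, so by step 2, $Av\ge0$ implies $v=0$. All nearby problems are infeasible as well. Otherwise, feasible points of data tending to $\omega$ would yield in the limit either a feasible point of $\omega$ or a unit vector $v$ with $Av\ge0$. So $\omega$ is stable.

4) Suppose that $Av\ge0$ and $v^TDv<0$ for some $v$. By step 2 we may assume $Av>0$. Then $\varphi\equiv-\infty$ near $\omega$, and $\omega$ is stable.

5) In the remaining case $Ax\ge b$ is regular, and $Sol(D,A,0,0)=\{v:Av\ge0,\ v^TDv=0\}$. Suppose this cone contains $v$ with $|v|_\infty=1$, and let $B$ be an optimal basis at $v$. By (3), $K_B$ is singular. By Lemma 2.2(a), $\det K_B$ is a factor (d). This contradiction shows that $Sol(D,A,0,0)=\{0\}$.

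Regularity persists under small perturbations. So does the inequality $v^TDv>0$ for nonzero $v$ with $Av\ge0$, which makes $f$ coercive on the feasible set. Hence all nearby problems have solutions.

By [20, Lemma 2.4], if $Ax\geq b$ is regular, $Sol(D,A,0,0)=\{0\}$, $\omega_k\to\omega$ and $x_k\in Sol(\omega_k)$, then a subsequence of $x_k$ converges to a point of $Sol(\omega)$. Thus $\varphi$ is continuous at $\omega$. If $B$ is optimal for data arbitrarily close to $\omega$, then $K_B(\omega)$ is nonsingular by (d), and $\varphi_B(\omega)=\varphi(\omega)$ by continuity. By (e) there is only one such $B$. So $\omega$ is stable. □

We shall use the following consequence of [4, Theorem 1.1]. Let $Z\subset\mathbb R^\nu$ be the zero set of a nonzero polynomial of degree at most $\Delta$, and let $y$ be uniform in a Euclidean ball of radius $r$. Then

$$\mathbb P\big(\operatorname{dist}(y,Z)\le\varepsilon\big)\le16e\,\nu\Delta\,\varepsilon/r. \tag{13}$$

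In [4] this is stated for $\varepsilon\le r/((4\Delta+1)(\nu-1))$. For larger $\varepsilon$ the right-hand side exceeds $1$.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $\bar\omega$ be normalized, $0<\sigma\le1$ and $\omega=\bar\omega+\sigma W$.*

(i) *If $\omega^0$ is a fixed direction such that $\bar\omega+\omega^0$ is normalized, then*

$$\mathbb E\,\#\{t\in[0,1]:\ \omega+t\omega^0\in\Sigma\}\le(N/\sigma)^C .$$

*On each interval free of such points, $t\mapsto\varphi(\omega+t\omega^0)$ is identically $+\infty$, identically $-\infty$, or a single rational function.*

(ii) *For every $\varepsilon>0$,*

$$\mathbb P\big(\operatorname{dist}(\omega,\Sigma)\le\varepsilon\big)\le(N/\sigma)^C\varepsilon .$$

*Proof.* Use Theorem 4.1 with $p=2$. Call its constant $C'$; we may assume $C'\ge6$.

(i) There is a fixed set of at most $(N/\sigma)^{C'+3}$ values of $t$ for which the balls $U(\omega+t\omega^0)$ cover the segment. Almost surely no member of the finite family in Lemma 4.1 vanishes at $\omega$. Then no product of these polynomials vanishes identically on the line. So each of our balls $U$ contains at most $25mn\,\chi(U)^2$ breakpoints. Taking expectations and summing gives the bound. The last assertion follows from the definition of stability and connectedness.

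(ii) Put $r=(\sigma/N)^{C'}/(3N)$. We may assume $\varepsilon\le r$. Let $\tilde\omega=\bar\omega+\sigma\widetilde W$, and let $\zeta$ be independent and uniform in the Euclidean ball of radius $r$ about the origin. Since $Tr/\sigma\le1$, Lemma 2.4 gives

$$\mathbb P\big(\operatorname{dist}(\omega,\Sigma)\le\varepsilon\big)\le2e\,\mathbb P\big(\operatorname{dist}(\tilde\omega+\zeta,\Sigma)\le\varepsilon\big).$$

Every point within $\varepsilon$ of $\tilde\omega+\zeta$ lies in $U(\tilde\omega)$. Conditioning on $\tilde\omega$ and using Lemma 4.1 and (13), we bound the last probability by

$$16eN^2\cdot25mn\cdot\mathbb E\,\chi(U(\tilde\omega))^2\cdot\varepsilon/r .$$

Theorem 4.1 completes the proof. □

**Corollary 4.1.** *There is an absolute constant $C$ with the following property. Let $\omega$ be as in Theorem 4.3, $0<\varepsilon<1$ and $t=\varepsilon^2(\sigma/N)^C$. With probability at least $1-\varepsilon$, either $\varphi(\omega)$ is infinite, or there is a unique optimal basis $B$, the matrix $K_B$ is nonsingular, and*

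$$B=\{i:\ A_iy-b_i<t/2\}$$

*for every feasible $y$ with $f(y,c,D)<\varphi(\omega)+t^2/2$. The global solution is then obtained from the linear system (3).*

*Proof.* Since $\mathbb E\|\omega\|\le2N^2$, we have $\|\omega\|\le4N^2/\varepsilon$ with probability at least $1-\varepsilon/2$. By Theorem 4.3(ii), for suitable $C$ the inequality $\operatorname{dist}(\omega,\Sigma)>t(1+\|\omega\|)$ holds with probability at least $1-\varepsilon$.

Assume that it holds and that $\varphi(\omega)$ is finite. Then all problems within distance $t(1+\|\omega\|)$ of $\omega$ have the same unique optimal basis $B$, and their solutions are given by (3). Let $x$ solve $\omega$, and write $r_i(y)=A_iy-b_i$.

Let $i\in B$. By (3), $x$ also solves $(D,A,c-tA_i^T,b)$. Hence $t\,r_i(y)\le f(y,c,D)-\varphi(\omega)<t^2/2$.

Let $i\notin B$. By (3), the problems $(D,A,c+tA_i^T,b)$ and $(D,A,c+tA_i^T,b+te_i)$ have the same solution $x'$. Feasibility for the second gives $r_i(x')\ge t$. Optimality for the first gives

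$$f(y,c,D)+t\,r_i(y)\ge f(x',c,D)+t\,r_i(x')\ge\varphi(\omega)+t^2 .$$

Thus $r_i(y)>t/2$. □

**Remark 4.1.** Suppose that the perturbed matrix $D$ has $k$ negative eigenvalues, and that the feasible set is nonempty and lies in the ball $|x|\le r$. Write $D=D_+-VV^T$, where $D_+\succeq0$, $V\in\mathbb R^{n\times k}$ and $|V|^2\le|D|$. For each $z\in\mathbb R^k$ the function $f(x,c,D)+\frac12|V^Tx-z|^2$ is convex.

In the spirit of Vavasis [21], minimize this function over the feasible set for every $z$ in a grid of at most $(1+r\sqrt{k|D|}/t)^k$ points. The grid can be chosen to have a point at distance less than $t$ from every possible $V^Tx$. The best minimizer $y$ then satisfies $f(y,c,D)<\varphi(\omega)+t^2/2$. So for fixed $k$ and polynomially bounded $r$, polynomially many convex programs and one linear system give the exact global solution, outside an event of probability $\varepsilon$. In the worst case QP is NP-hard already for $k=1$ [16].

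The exponent in Theorem 4.2 must grow linearly with $k$.

**Example 4.1.** Let $q\ge\max\{3,k\}$, $n=2k$ and $m=kq$. In the $l$-th coordinate plane, minimize

$$\tfrac12|x|^2-(\cos2\pi\theta_l,\ \sin2\pi\theta_l)\,x$$

over a regular $q$-gon inscribed in the circle $|x|=1/2$ and described by unit normals. Add the $k$ objectives and divide all data by $2\pi$. The hypotheses of Theorem 4.2 hold.

Each of the $q^k$ vertices of the feasible set is the solution for the parameter $\theta$ pointing at it. There the norm of $K_B^{-1}$, and the reciprocals of the basic multipliers and of the nonbasic slacks, are bounded by a fixed power of $q$. Take $\sigma=N^{-C_0}$ with a large absolute constant $C_0$. With probability at least $1/2$, the perturbed problem is convex and all these multipliers and slacks remain positive. Since $N\le q^3$, we get $\mathbb EX\ge q^k/2\ge\frac12(N/\sigma)^{k/(3C_0+3)}$.

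We finish with two comparisons. First, the bounds of [18], [8], [2] for linear programs and of [12] for the Lasso have far smaller exponents than ours. They are not special cases of our theorems, because we perturb $D$ as well. Theorems 4.2 and 4.3 show that polynomial behavior persists without convexity, when all data move, and with any fixed number of parameters.

Second, the estimates of [7], [4] bound the probability of being near a hypersurface in terms of its degree. The natural polynomial vanishing on all of $\Sigma$ has factors for all pairs of bases, so a direct application gives only an exponential bound. Theorem 4.1 and Lemma 4.1 show that, on a ball of inverse polynomial radius about the perturbed data, a polynomial of polynomially bounded expected degree suffices.

## References

[1] E. Bach, A. E. Black, S. Huiberts and S. Kafer, *Beyond smoothed analysis: analyzing the simplex method by the book,* arXiv:2510.21613.

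[2] E. Bach and S. Huiberts, *Optimal smoothed analysis of the simplex method,* arXiv:2504.04197.

[3] B. Bank, J. Guddat, D. Klatte, B. Kummer and K. Tammer, *Non-linear Parametric Optimization,* Akademie-Verlag, Berlin, 1982.

[4] S. Basu and A. Lerario, *Hausdorff approximations and volume of tubes of singular algebraic sets,* arXiv:2104.05053.

[5] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization,* SIAM J. Comput. **35** (2006), 855–881.

[6] L. Boveroux, M. Carvalho, A. Lodi and Q. Louveaux, *On the complexity of linear programs with parametric constraint matrices,* arXiv:2610.20422.

[7] P. Bürgisser, F. Cucker and M. Lotz, *The probability that a slightly perturbed numerical analysis problem is difficult,* Math. Comp. **77** (2008), 1559–1583.

[8] D. Dadush and S. Huiberts, *A friendly smoothed analysis of the simplex method,* arXiv:1711.05667.

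[9] M. Frank and P. Wolfe, *An algorithm for quadratic programming,* Naval Res. Logist. Quart. **3** (1956), 95–110.

[10] J. A. Kelner and D. A. Spielman, *A randomized polynomial-time simplex algorithm for linear programming,* Proc. 38th ACM STOC (2006), 51–60.

[11] G. M. Lee, N. N. Tam and N. D. Yen, *Quadratic Programming and Affine Variational Inequalities: A Qualitative Study,* Springer, New York, 2005.

[12] Y. Li and Y. Singer, *The well-tempered Lasso,* Proc. 35th ICML (2018).

[13] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space,* Duke Math. J. **29** (1962), 341–346.

[14] A. Moitra and R. O'Donnell, *Pareto optimal solutions for smoothed analysts,* SIAM J. Comput. **41** (2012), 1266–1284.

[15] K. G. Murty, *Computational complexity of parametric linear programming,* Math. Program. **19** (1980), 213–219.

[16] P. M. Pardalos and S. A. Vavasis, *Quadratic programming with one negative eigenvalue is NP-hard,* J. Global Optim. **1** (1991), 15–22.

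[17] H. Röglin and S.-H. Teng, *Smoothed analysis of multiobjective optimization,* Proc. 50th IEEE FOCS (2009), 681–690.

[18] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time,* J. ACM **51** (2004), 385–463.

[19] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming,* Math. Oper. Res. **4** (1979), 425–430.

[20] N. N. Tam, *Directional differentiability of the optimal value function in indefinite quadratic programming,* Acta Math. Vietnam. **26** (2001), 377–394.

[21] S. A. Vavasis, *Approximation algorithms for indefinite quadratic programming,* Math. Program. **57** (1992), 279–311.
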